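# Upgrading Nodes in Directed Networks: Minimum Arborescences at the Set Cover Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the node upgrading problem of Krumke et al., paying $c(v)$ for a node $v$ shortens the links at $v$. One seeks a cheapest set of nodes whose upgrade brings a minimum spanning tree down to a given length $D$. Their $O(\log n)$ approximation rests on a diminishing returns property that fails when links are one-way. We study the directed problem, in which the spanning tree is replaced by an arborescence, and prove the following.

1. For $0<\varepsilon\le 1/2$ and arbitrary nonnegative integer lengths and costs, a deterministic polynomial time algorithm achieves length at most $(1+\varepsilon)D$. Its cost is at most
$$\ln\Delta+O\big(\varepsilon^{-3}\log(\varepsilon^{-1}\log n)\big)$$
times that of a cheapest upgrade achieving length $D$, where $\Delta<n$ is the maximum out-degree. In particular, the performance $((1+o(1))\ln n,\,1+o(1))$ is attainable. By the hardness result of Krumke et al., the leading constant is optimal unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$.
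2. Meeting the budget exactly is much harder than in undirected graphs. Assuming the Almost-Exponential Time Hypothesis, no polynomial time algorithm does so with cost ratio $2^{(\log n)^{1-\gamma}}$, for any fixed $\gamma\in(0,1)$. This holds even with unit costs and integer lengths at most 8.
3. The algorithm extends to the dual problem. It also extends to strongly connected spanning subgraphs, where the length is at most $2(1+\varepsilon)D$ and $\Delta$ bounds both in-degrees and out-degrees.

**Keywords.** Approximation algorithms, Bicriteria problems, Node upgrading, Arborescences, Linear programming.

## 1 Introduction and Problem Formulation

### 1.1 Motivation

Node upgrading models the replacement of switches in a communication network, or of drivers in a circuit [PS95]. Krumke et al. [KM+99] measured the upgraded network by the length of a minimum spanning tree. For undirected graphs with a polynomially bounded range of lengths, they showed that the best achievable cost ratio is $\Theta(\log n)$, under a standard complexity assumption.

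Signal flow networks and broadcast networks are directed, however, and the natural measure for them is the length of a minimum arborescence. The analysis in [KM+99] does not carry over. It depends on the fact that adding edges never increases the benefit of another edge [KM+99, Lemma 14]. In a digraph, two new arcs can each be useless alone and useful together, because using either one requires rerouting the path to their tails. There may therefore be no local improvement to take.

We show that this effect makes an exact budget hard to meet, but that an arbitrarily small slack overcomes it. With slack, the directed problem has the same approximation threshold as Set Cover.

### 1.2 Preliminary Definitions

#### 1.2.1 Node upgrade model

We use the model of [KM+99] on a digraph $G=(V,E)$ with $n\ge2$ nodes. Every node is reachable from a given root $r$. Let $\Delta$ be the largest number of out-neighbors of a node. Each node has an integer cost $c(v)\ge0$, and each arc has integer lengths $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. When the set $W\subseteq V$ is upgraded, the arc $e=(v,u)$ has length
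$$d_W(e)=d_{|W\cap\{v,u\}|}(e).$$

An *arborescence* is a spanning tree directed away from $r$. We write $\mathrm{ARB}(W)$ for the minimum $d_W$-length of an arborescence. For a function $f$ and a set $X$, we write $f(X)=\sum_{a\in X}f(a)$. The symbol $\log$ denotes the binary logarithm.

#### 1.2.2 Bicriteria approximation

We follow the conventions of [MR+95, KM+99].

**Definition 1.** An algorithm has *performance* $(\alpha,\beta)$ if, whenever the budget can be met, it returns a solution that exceeds the budget by a factor of at most $\beta$ and whose objective value is at most $\alpha$ times the best value among solutions that meet the budget.

### 1.3 Problem Definition

**Definition 2 (Upgrading Arborescence Problem).** Given $G$, $r$, the costs, the lengths and an integer $D\ge0$, minimize $c(W)$ subject to $\mathrm{ARB}(W)\le D$. The optimum is denoted by $\mathrm{OPT}$.

**Definition 3 (Dual Upgrading Arborescence Problem).** Given a budget $B\ge0$ in place of $D$, minimize $\mathrm{ARB}(W)$ subject to $c(W)\le B$.

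## 2 Summary of Results and Related Work

### 2.1 Summary of Results

Let $0<\varepsilon\le1/2$. None of our algorithms restricts the range of lengths or costs.

1. The Upgrading Arborescence Problem has a deterministic polynomial time algorithm with performance $(\alpha,1+\varepsilon)$, where $\alpha=\ln\Delta+O(\varepsilon^{-3}\log(\varepsilon^{-1}\log n))$ (Theorem 6). Taking $\varepsilon=\Theta(\log^{-1/4}n)$ gives $((1+o(1))\ln n,\,1+o(1))$.
2. Assuming the Almost-Exponential Time Hypothesis, performance $(2^{(\log n)^{1-\gamma}},\,1+\frac1{6n})$ is impossible in polynomial time for every fixed $\gamma\in(0,1)$ (Theorem 16).
3. The dual problem admits performance $(1+\varepsilon,\alpha)$ (Lemma 4). Upgrading for a strongly connected spanning subgraph admits a cost ratio of the same form, with $\Delta$ bounding in-degrees as well, and length $2(1+\varepsilon)D$ (Corollary 14).

The term $\ln n$ cannot be lowered by a constant factor unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$ (Lemma 5). Under its hypothesis, result 2 also excludes a cost ratio polylogarithmic in $n/\varepsilon$. We do not claim that the exponent 3 of $1/\varepsilon$ is best possible.

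### 2.2 Related Work

Paik and Sahni [PS95] introduced node upgrading, in a model where each upgraded endpoint multiplies the length of a link by a fixed factor. The closest work to ours is [KM+99], which obtains performance $(O(\log n),1)$ for undirected graphs with a polynomially bounded range of lengths. Theorem 6 applies to undirected graphs too, but it does not recover their exact budget. Bottleneck spanning trees are treated in [KN+99].

Earlier results for digraphs concern a single objective. The case $D=0$ belongs to the activation model of Panigrahi [Pan11], where Nutov [Nut12] gave an $O(\log n)$ approximation for arborescences. A weighted sum of cost and length can be approximated within $O(\log n)$ through quasi-bipartite directed Steiner tree [HF12, FKS16]. The parametric search of [MR+95] turns this into performance $(O(\log n),O(\log n))$. We know of no earlier algorithm for the directed problem with a polylogarithmic cost ratio and a constant violation of the budget.

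Non-metric $k$-median is an acyclic special case of our problem, in which the rerouting described above cannot occur. For that case, Lin and Vitter [LV92] obtained performance $((1+1/\varepsilon)(1+\ln n),1+\varepsilon)$. Young [You00] reduced the first factor to $1+\ln(n+n/\varepsilon)$, and in [You25] obtained performance $(1+2\ln(n/k),1)$.

Several of our tools are standard. The relaxation is the cut relaxation studied in [FKS16], with side constraints. The dual solution is that of Edmonds [Edm67] and Fulkerson [Ful74]. The rounding is derandomized by pessimistic estimators [Rag88]. Lemma 13 plays a role similar to that of the spanning tree sampling lemma of Karger, Klein and Tarjan [KKT95]. What is new is the analysis of the dual under upgrades (Lemmas 10, 12 and 13) and the reduction of Section 5.

## 3 Related Problems and Approximability

The following binary search is that of [KM+99, Lemma 5].

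**Lemma 4.** *Suppose that the Upgrading Arborescence Problem has a polynomial time algorithm with performance $(\alpha,\beta)$, where $\alpha$ and $\beta$ are known and independent of $D$. Then the dual problem has one with performance $(\beta,\alpha)$.*

**Proof.** Let $D^*$ be the dual optimum. Call an integer $D\ge0$ *good* if the algorithm returns a set $W$ with $c(W)\le\alpha B$ and $\mathrm{ARB}(W)\le\beta D$. Every $D\ge D^*$ is good. Regard $-1$ as not good. Binary search between $-1$ and $\mathrm{ARB}(\emptyset)$ finds a good $D$ for which $D-1$ is not good. Hence $D\le D^*$. □

**Lemma 5.** *Fix $\gamma>0$ and a polynomial time computable function $f$. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log n)})$, the Upgrading Arborescence Problem has no polynomial time algorithm with performance $((1-\gamma)\ln n,f(n))$.*

**Proof.** Corollary 19 of [KM+99] is this statement for spanning trees in undirected graphs. Replace each edge by two opposite arcs with the same lengths, and choose any root. Then $\mathrm{ARB}(W)$ equals the length of a minimum spanning tree for every $W$. □

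## 4 The Algorithm

### 4.1 Overview of the Algorithm

The algorithm *buys* a set $R$ of nodes. Any other node may be *rented* for a single arc, at a price that is added to the length of that arc. Once $R$ is fixed, what remains is an ordinary minimum arborescence problem, whose value we call $A(R)$. We look for a cheap set $R$ with $A(R)\le(1+\varepsilon)D$.

Think of Edmonds' dual solution as a mass of total size $A(R)$. Part of this mass overpays for arcs that would be cheaper if some node $v$ were bought. We say that this part *sees* $v$. Buying $v$ destroys all the mass that sees $v$, which suggests a covering problem. The difficulty is that a purchase also creates new mass, so the elements to be covered keep changing.

Two facts control this. First, buying $v$ creates mass only on sets that contain $v$. Second, each point of the mass has a *height*, and nodes whose price is small relative to that height can essentially be ignored. We therefore consider the nodes in order of increasing cost. Up to a small error, the mass at a given height is then fixed before we consider any node that matters for it.

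### 4.2 Algorithm and Performance Guarantee

**Theorem 6.** *For every rational $\varepsilon\in(0,1/2]$, the Upgrading Arborescence Problem has a deterministic algorithm with performance*
$$\Big(\ln\Delta+O\big(\varepsilon^{-3}\log(\varepsilon^{-1}\log n)\big),\ 1+\varepsilon\Big).$$
*Its running time is polynomial in the encoding length of the instance and of $\varepsilon$.*

We first dispose of trivial cases. If $\mathrm{ARB}(V)>D$, the budget cannot be met. If upgrading the nodes of cost zero meets it, we return those nodes. We may thus assume $1\le\mathrm{OPT}<\infty$. If $D=0$, we replace it by $D=1/4$. Since lengths are integers, this changes neither $\mathrm{OPT}$ nor the guarantee. Finally, we delete the arcs that enter $r$.

**The relaxation.** Replace each arc $a=(v,u)$ by four parallel *copies*, indexed by $i,j\in\{0,1\}$. The copy $e$ with indices $(i,j)$ has length $d(e)=d_{i+j}(a)$. It belongs to $\mathrm{Out}(v)$ if $i=1$, and to $\mathrm{In}(u)$ if $j=1$. These memberships record which endpoints the copy needs upgraded.

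Let $\delta(S)$ be the set of copies entering $S$, and let $\mathrm{Out}(N)=\bigcup_{v\in N}\mathrm{Out}(v)$. We minimize $\sum_v c(v)z_v$ over $x,z\ge0$ subject to

$$\sum_e d(e)x_e\le D, \tag{1}$$

$$x(\mathrm{In}(u))\le z_u\qquad(u\in V), \tag{2}$$

$$z(N)+x\big(\delta(S)\setminus\mathrm{Out}(N)\big)\ge1\qquad(\emptyset\ne S\subseteq V\setminus\{r\},\ N\subseteq V\setminus S). \tag{3}$$

**Lemma 7.** *This linear program has value at most $\mathrm{OPT}$ and can be solved in polynomial time.*

**Proof.** Take an optimal set $W^*$ and a shortest arborescence for it. Let $z$ be the indicator vector of $W^*$. For each tree arc, let $x$ select the copy that matches the status of its endpoints. Then (1) holds, and (2) holds because in-degrees in the tree are at most one. If $N$ meets $W^*$, then (3) is immediate. Otherwise, a selected copy entering $S$ lies outside $\mathrm{Out}(N)$, and (3) holds again.

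To separate (3), add a node $v^+$ and an arc $(v,v^+)$ of capacity $z_v$ for each $v$. Let the copies in $\mathrm{Out}(v)$ start at $v^+$, and give each copy $e$ capacity $x_e$. Consider a cut with sink side $Y$, where $r\notin Y$ and $S=Y\cap V\neq\emptyset$. Moving $v^+$ into $Y$ for every $v\in S$ does not increase its capacity. The capacity then equals the left side of (3) for $N=\{v\notin S:v^+\in Y\}$. So $n-1$ minimum cut computations suffice. □

Fix an optimal solution $(x,z)$, and let $F=\max\{1,\sum_vc(v)z_v\}$. Then $F\le\mathrm{OPT}$.

**Parameters.** Let $K_1$ be a positive integer with $\ln\Delta\le K_1\le\ln\Delta+2$. Put
$$\eta=\frac1{\lceil12/\varepsilon\rceil},\qquad L=\Big\lceil\log\frac{3n^2}{\eta}\Big\rceil,\qquad K_2=\frac6\eta\Big\lceil\log\frac L\eta\Big\rceil,\qquad\lambda=\frac{\eta^2D}{(K_2+1)F}.$$
Note that $\eta\le1/24$, that $L\ge\max\{8,K_1+1\}$, and that $\lambda F\le\eta^2D$.

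**Prices.** The *price* of a node is $p(v)=\lambda c(v)$. The *base price* of a copy $e=(v,u)$ is $w(e)=d(e)+p(u)$ if $e\in\mathrm{In}(u)$, and $w(e)=d(e)$ otherwise. By (1) and (2),
$$\sum_v p(v)z_v\le\lambda F,\qquad\sum_ew(e)x_e\le D+\lambda F. \tag{4}$$

For $R\subseteq V$, define
$$w_R(e)=\begin{cases}w(e)+p(v)&\text{if }e\in\mathrm{Out}(v)\text{ for some }v\notin R,\\ w(e)&\text{otherwise.}\end{cases}$$
Let $A(R)$ be the minimum $w_R$-price of an arborescence of copies. It does not increase when $R$ grows.

**Lemma 8.** *Given $R$, one can compute in polynomial time a set $W\supseteq R$ with $\mathrm{ARB}(W)+\lambda c(W\setminus R)\le A(R)$.*

**Proof.** Take an arborescence of price $A(R)$. Let $W$ consist of $R$ and all endpoints that its copies need upgraded. The $d_W$-length of each tree arc is at most the length of its copy. The price of each node of $W\setminus R$ is included in the price of at least one tree copy. □

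The algorithm is shown in Figure 1. It uses Procedure PASS, which is described in Section 4.6.

> **ALGORITHM UPGRADE ARBORESCENCE**
>
> 1. Solve the linear program and compute the parameters.
> 2. Let $R_1:=\text{PASS}(\emptyset,\ K_1,\ 1-1/L,\ 9D)$.
> 3. Let $R_2:=\text{PASS}\big(R_1,\ K_2,\ \eta,\ \eta D/((K_2+1)L)\big)$.
> 4. Output the set $W$ that Lemma 8 produces from $R_1\cup R_2$.

*Figure 1: The algorithm of Theorem 6.*

### 4.3 Locality of Edmonds' Dual

Let $\omega$ be a nonnegative price function on the copies. A vector $y\ge0$, indexed by the nonempty subsets of $V\setminus\{r\}$, is *feasible* if
$$\sum_{S:\,e\in\delta(S)}y_S\le\omega(e)$$
for every copy $e$. A copy is *tight* if equality holds.

Edmonds' procedure starts with $y=0$. While the tight copies have a strong component $C\not\ni r$ that no tight copy enters, it raises $y_C$ until some copy entering $C$ becomes tight. We call the result the *dual for* $\omega$.

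We use the following classical facts [Edm67, Ful74]; see also [Sch03, Chapter 52]. The procedure takes polynomial time. Its result is feasible and has laminar support. The sum $\sum_Sy_S$ equals the minimum $\omega$-price of an arborescence. At termination, every node is reachable from $r$ by tight copies.

The next formula is in the spirit of Frank's greedy construction of duals [Fra79].

**Lemma 9.** *The dual $y$ for $\omega$ satisfies, for every nonempty $S\subseteq V\setminus\{r\}$,*
$$y_S=\min_{e\in\delta(S)}\Big(\omega(e)-\sum_{X\subsetneq S:\ e\in\delta(X)}y_X\Big). \tag{5}$$

**Proof.** Feasibility gives "$\le$". For equality, consider the first moment at which a tight copy $e$ enters $S$. Every set $C$ raised up to that moment was strongly connected by tight copies when its raise began. If such a set $C$ met $S$ without being contained in it, a tight copy would have entered $S$ earlier. Hence $e$ is made tight by subsets of $S$ alone. It remains so until termination, and therefore gives equality in (5). □

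**Lemma 10 (Locality).** *Let $\omega'\le\omega$ be price functions that agree on all copies with tail in $S$. Let $y'$ and $y$ be their duals. If $y'_S>0$, then $y'_X=y_X$ for all $X\subsetneq S$, and $y'_S\le y_S$.*

**Proof.** Suppose that $y'_X\ne y_X$ for some $X\subsetneq S$, and choose $X$ minimal. By (5), we have $y'_X<y_X$, and a copy $e$ attaining the minimum for $y'_X$ satisfies $\omega'(e)<\omega(e)$. The tail of $e$ is thus outside $S$, so $e$ enters $S$. But the subsets of $X$ already make $e$ tight in $y'$. Feasibility forces $y'_S=0$, a contradiction.

The inequality $y'_S\le y_S$ now follows from (5). □

### 4.4 The Dual as a Mass

Let $y$ be the dual for $w_R$. A *point* of $y$ is a pair $\xi=(S,s)$ with $0<s\le y_S$. The *mass* of a set of points is its total length, measured in the intervals $(0,y_S]$. The total mass is $A(R)$. For $u\in S$, put
$$\ell_\xi(u)=s+\sum_{X:\ u\in X\subsetneq S}y_X.$$
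The *height* of $\xi$ is $h(\xi)=\max_{u\in S}\ell_\xi(u)$.

The sets of the support that contain a given node $u$ form a chain. Hence $\xi\mapsto\ell_\xi(u)$ is one-to-one and preserves mass. It follows that, for every node $u$ and all $0\le a\le a'$,
$$\text{the points }\xi=(S,s)\text{ with }u\in S\text{ and }a<\ell_\xi(u)\le a'\text{ have mass at most }a'-a. \tag{6}$$
In particular, the points of height at most $t$ whose sets contain $u$ have mass at most $t$.

The point $\xi=(S,s)$ *sees* a node $v\notin S$ if some copy $e=(v,u)\in\mathrm{Out}(v)$ with $u\in S$ satisfies $\ell_\xi(u)>w(e)$. Let $N(\xi)$ be the set of nodes that $\xi$ sees. This definition uses base prices. Thus $h(\xi)$ and $N(\xi)$ depend on $R$ only through the values $y_X$ with $X\subsetneq S$.

**Lemma 11.** *For every $R\subseteq V$, the following hold.*

(a) *No point sees a node of $R$.*

(b) *If $(S,s)$ sees $v$, then $(y_S-s)+\sum_{X\supsetneq S:\ v\notin X}y_X<p(v)$.*

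(c) $\displaystyle\int\max\{0,1-z(N(\xi))\}\,d\xi\le D+\lambda F$.

(d) $A(R)\le3\Delta D$.

**Proof.** Let $\xi=(S,s)$, and let $e=(v,u)$ enter $S$. Feasibility gives
$$\ell_\xi(u)+(y_S-s)+\sum_{X\supsetneq S:\ v\notin X}y_X\le w_R(e). \tag{7}$$
We always have $w_R(e)\le w(e)+p(v)$, and $w_R(e)=w(e)$ when $v\in R$. This proves (a) and (b).

For (c), apply (3) with $N=N(\xi)$. We claim that every copy $e=(v,u)\in\delta(S)\setminus\mathrm{Out}(N(\xi))$ satisfies $\ell_\xi(u)\le w(e)$. If $e\in\mathrm{Out}(v)$, this holds because $\xi$ does not see $v$. Otherwise $w_R(e)=w(e)$, and it follows from (7).

So the integrand is at most the sum of $x_e$ over the copies $e=(v,u)$ with $u\in S$ and $\ell_\xi(u)\le w(e)$. By (6), a fixed copy $e$ is counted on a set of mass at most $w(e)$. Now (4) gives (c).

For (d), fix $v$ and an out-neighbor $u$. Let $e$ have the least base price among the copies in $\mathrm{Out}(v)$ with head $u$. A point that sees $v$ through a copy with head $u$ satisfies $w(e)<\ell_\xi(u)\le w(e)+p(v)$, by (7). By (6), the points that see $v$ therefore have mass at most $\Delta p(v)$ in total. Integrating the inequality $1\le\max\{0,1-z(N(\xi))\}+z(N(\xi))$ and using (c) and (4) gives
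$$A(R)\le D+\lambda F+\Delta\lambda F\le3\Delta D.\qquad\square$$

### 4.5 Nodes That Are Small for a Point

Put $\tau(v)=p(v)/\eta$. Split $N(\xi)$ into the nodes that are *large* and *small* for $\xi$:
$$N^+(\xi)=\{v\in N(\xi):\tau(v)\ge h(\xi)\},\qquad N^-(\xi)=N(\xi)\setminus N^+(\xi).$$
The proof of Lemma 11(d) charged each node up to $\Delta$ times. We now show that, apart from a small exceptional mass, small nodes need to be charged only once.

**Lemma 12.** *The dual for $w_R$ has a set of exceptional points, of mass at most $2\eta A(R)$, with the following property. For every node $v$, the non-exceptional points $\xi$ with $v\in N^-(\xi)$ have mass at most $p(v)$.*

**Proof.** We use a long-path decomposition of the laminar support. The *children* of a set $S$ of the support are the maximal sets of the support properly contained in $S$. Write $h(S,s)=b(S)+s$. Then $b(S)=0$ if $S$ has no children. Otherwise, $b(S)$ is the maximum of $b(C)+y_C$ over the children $C$, and we link $S$ to one child attaining this maximum.

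The links partition the support into chains, which we call *columns*. Let $h_P$ be the sum of the $y$-values in a column $P$. The height maps the points of $P$ one-to-one onto $(0,h_P]$ and preserves mass. Moreover, $\sum_Ph_P=A(R)$.

For each column $P$, declare the following points exceptional.

- **(E1)** The points of $P$ of height greater than $(1-\eta)h_P$.
- **(E2)** If the top set of $P$ is a child of a set $S$ in column $Q$, the points of $Q$ with height in $(b(S)-\eta h_P,\ b(S)]$.

Their total mass is at most $2\eta A(R)$.

Fix $v$, and let $\xi$ be a non-exceptional point in a column $Q$ with $v\in N^-(\xi)$. Thus $p(v)<\eta h(\xi)$. If no set of $Q$ contained $v$, Lemma 11(b) would give
$$h_Q-h(\xi)<p(v)<\eta h_Q,$$
and $\xi$ would be exceptional by (E1). So let $S_Q$ be the smallest set of $Q$ that contains $v$. It properly contains the set of $\xi$, and Lemma 11(b) gives
$$0\le b(S_Q)-h(\xi)<p(v). \tag{8}$$
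Hence the points in question have mass at most $p(v)$ within any one column.

It remains to show that they all lie in one column. Suppose that $\xi$ and $\xi'$ are such points in different columns $Q$ and $Q'$. The sets $S_Q$ and $S_{Q'}$ are distinct and both contain $v$, so we may assume $S_Q\subsetneq S_{Q'}$.

Let $C$ be the child of $S_{Q'}$ that contains $S_Q$. Since $v\in C$, the minimality of $S_{Q'}$ shows that $C$ is not in $Q'$. So $C$ is the top set of some column $P$, and
$$h_P=b(C)+y_C\ge b(S_Q)\ge h(\xi)>p(v)/\eta.$$
Applying (8) to $\xi'$ gives $0\le b(S_{Q'})-h(\xi')<\eta h_P$. Then $\xi'$ is exceptional by (E2), a contradiction. □

### 4.6 Potential Function Argument

Put $t_j=2^j\eta D/n$ for $0\le j\le L$. Then $t_L\ge3nD$. By Lemma 11(d), no point of any of our duals has height greater than $t_L$.

Procedure PASS (Figure 2) derandomizes the experiment that buys each node $v$ independently with probability $\min\{1,Kz_v\}$. It maintains numbers $\pi_v\in[0,1]$ and the potential
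$$\Phi=\frac1F\sum_vc(v)\pi_v+\frac1{LM}\sum_{j=1}^LZ_j.$$
Here $Z_j=M$ until the procedure forms the set of points $U_j$. From then on,
$$Z_j=\int_{U_j}\ \prod_{v\in N^+(\xi)}(1-\pi_v)\,d\xi.$$
The set $U_j$ and the sets $N^+(\xi)$ of its points are frozen when $U_j$ is formed.

The potential is affine in each $\pi_v$. To *decide* $v$ means to set $\pi_v$ to 0 or 1, whichever gives the smaller value of $\Phi$, and to add $v$ to $R$ if the chosen value is 1. Deciding a node never increases $\Phi$.

> **PROCEDURE PASS$(R_0,K,\theta,M)$**
>
> 1. Set $R:=\emptyset$ and $\pi_v:=\min\{1,Kz_v\}$ for all $v$. All nodes are undecided.
> 2. For $j=1,\dots,L$:
>    - (a) Decide, one at a time, all undecided nodes $v$ with $\tau(v)\le t_{j-1}$.
>    - (b) Compute the dual for $w_{R_0\cup R}$. Let $U_j$ be the set of its points $\xi$ with $t_{j-1}<h(\xi)\le t_j$ and $z(N^+(\xi))\ge\theta$.
> 3. Decide the remaining nodes one at a time, and return $R$.

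*Figure 2: One rounding pass.*

For a fixed set $S$, the quantities $h(S,s)$ and $\ell_{(S,s)}(u)$ have the form $s+\text{constant}$. So $(0,y_S]$ splits into polynomially many intervals on which $N^+$ and membership in $U_j$ are constant. The potential can therefore be evaluated exactly in rational arithmetic, and the procedure takes polynomial time.

**Lemma 13.** *Let $K$ be a positive integer. Let $\theta\in(0,1)$ and $M>0$ be rational, with $M\ge\exp(-\theta K)A(R_0)$. Then PASS returns a set $R$ with $c(R)\le(K+1)F$ and*
$$(1-2\eta)A(R_0\cup R)\le\eta D+\frac{2(K+1)\lambda F}{\eta}+(K+1)LM+\frac{D+2\lambda F}{1-\theta}. \tag{9}$$

**Proof.** Initially $\Phi\le K+1$. Consider the moment when $U_j$ is formed. For $\xi\in U_j$ and $v\in N^+(\xi)$, we have $\tau(v)\ge h(\xi)>t_{j-1}$. So $v$ is still undecided, and $1-\pi_v\le\exp(-Kz_v)$. The product in $Z_j$ is therefore at most $\exp(-\theta K)$. Since $U_j$ has mass at most $A(R_0)$, the new value of $Z_j$ is at most $M$.

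Thus $\Phi$ never increases, and at termination
$$c(R)\le(K+1)F,\qquad\sum_jZ_j\le(K+1)LM. \tag{10}$$

Now consider the dual for the final set $R_0\cup R$. Assign each of its points $\xi=(S,s)$ to the first of the following five classes that applies.

*Class 1: $h(\xi)\le t_0$.* By (6), summed over all nodes, the mass is at most $nt_0=\eta D$.

*Class 2: $S$ contains a node $v\in R$ with $h(\xi)\le2\tau(v)$.* By (6) and (10), the mass is at most $2\tau(R)\le2(K+1)\lambda F/\eta$.

*Class 3: $\xi$ is exceptional in the sense of Lemma 12.* The mass is at most $2\eta A(R_0\cup R)$.

*Class 4: $z(N^+(\xi))\ge\theta$.* Choose $j\in\{1,\dots,L\}$ with $t_{j-1}<h(\xi)\le t_j$. Every node $v$ added to $R$ after $U_j$ was formed has $\tau(v)>t_{j-1}$, and hence $h(\xi)<2\tau(v)$. As $\xi$ is not in Class 2, no such node lies in $S$.

The final prices therefore arise from those used for $U_j$ by lowering only copies with tails outside $S$. By Lemma 10, the pair $(S,s)$ was already a point when $U_j$ was formed, and the dual values of the proper subsets of $S$ have not changed. So its height and its set $N^+(\xi)$ have not changed either, and $\xi\in U_j$.

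By Lemma 11(a), no node of $N^+(\xi)$ belongs to $R$. At termination, the integrand of $Z_j$ thus equals 1 at $\xi$. By (10), this class has mass at most $(K+1)LM$.

*Class 5: all other points.* Each of them satisfies
$$1-\theta<1-z(N^+(\xi))\le\max\{0,1-z(N(\xi))\}+z(N^-(\xi)).$$
Integrate over the class. The first term contributes at most $D+\lambda F$, by Lemma 11(c). The class contains no exceptional points, so the second term contributes at most $\sum_vz_vp(v)\le\lambda F$, by Lemma 12 and (4). The mass is therefore at most $(D+2\lambda F)/(1-\theta)$.

Adding the five bounds proves (9). □

### 4.7 Proof of Theorem 6

**First pass.** Here $\theta=1-1/L$ and $K_1\le L$, so
$$\exp(-\theta K_1)\le\exp(1-K_1)\le3/\Delta.$$
By Lemma 11(d), the value $M=9D$ satisfies the hypothesis of Lemma 13. Using $K_1+1\le L$ and $\lambda F\le\eta^2D$ in (9), we get
$$(1-2\eta)A(R_1)\le\big(\eta+2\eta L+9L^2+(1+2\eta^2)L\big)D\le(9L^2+2L)D.$$
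Since $L\ge8$ and $\eta\le1/24$, it follows that $A(R_1)\le11L^2D$.

**Second pass.** We have $K_2+1\le(2/\eta)\exp(\eta K_2/2)$. The choice of $K_2$ also gives $\exp(-\eta K_2/2)\le(\eta/L)^3$. Hence
$$(K_2+1)L\exp(-\eta K_2)A(R_1)\le\frac2\eta\Big(\frac\eta L\Big)^3\cdot11L^3D=22\eta^2D\le\eta D.$$
So the value of $M$ in Step 3 of the algorithm satisfies the hypothesis of Lemma 13. By the choice of $\lambda$, inequality (9) yields
$$(1-2\eta)A(R_1\cup R_2)\le\Big(\eta+2\eta+\eta+\frac{1+2\eta^2}{1-\eta}\Big)D\le(1+6\eta)D.$$
Therefore $A(R_1\cup R_2)\le(1+12\eta)D\le(1+\varepsilon)D$.

**The output.** Lemma 8 gives $\mathrm{ARB}(W)\le(1+\varepsilon)D$. Together with Lemma 13, it also gives
$$c(W)\le c(R_1)+c(R_2)+\frac{2D}\lambda\le\Big(K_1+1+(K_2+1)\big(1+2\eta^{-2}\big)\Big)F.$$
Here $K_1\le\ln\Delta+2$ and $F\le\mathrm{OPT}$. Since $L=O(\log(n/\varepsilon))$, we have $K_2=O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))$. This proves the stated cost ratio. The ratio is explicit and independent of $D$, so Lemma 4 applies to it. □

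### 4.8 Strongly Connected Subgraphs

One set of purchases can serve an out-arborescence and an in-arborescence together, so the leading term does not double.

**Corollary 14.** *Let $G$ be strongly connected, let $\Delta$ bound the numbers of in-neighbors and of out-neighbors, and let $0<\varepsilon\le1/2$. Suppose that some upgrade of cost $C$ yields a strongly connected spanning subgraph of length at most $D$. Then one can find in deterministic polynomial time an upgrade of cost at most*
$$\big(\ln\Delta+O(\varepsilon^{-3}\log(\varepsilon^{-1}\log n))\big)\,C$$
*together with a strongly connected spanning subgraph of upgraded length at most $2(1+\varepsilon)D$.*

**Proof.** Choose any root, and let $G'$ be the reverse of $G$. The assumed upgrade yields arborescences of length at most $D$ in both $G$ and $G'$. If the nodes of cost zero already do so, return them. Otherwise $C\ge1$. As before, replace $D=0$ by $D=1/4$.

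Solve the linear program with constraints (1)–(3) for both graphs, using separate vectors $x,x'$ and a common vector $z$. Then $F\le C$. Let $A$ and $A'$ be the two value functions, and put $\bar A=(A+A')/2$.

In PASS, form the sets $U_j$ for both graphs, and let $Z_j$ be the average of the two integrals. If $M\ge\exp(-\theta K)\bar A(R_0)$, the proof of (10) is unchanged. Averaging the five class bounds over the two graphs gives (9) for $\bar A$. Since $\bar A(\emptyset)\le3\Delta D$, the calculation of Section 4.7 gives $\bar A(R_1\cup R_2)\le(1+\varepsilon)D$.

Apply Lemma 8 in both graphs, and take the union of the two upgrades and of the two arborescences. The length is at most $2(1+\varepsilon)D$. The cost beyond $c(R_1)+c(R_2)$ is at most $2(1+\varepsilon)D/\lambda$, which affects only the constant in the $O(\cdot)$ term. □

## 5 Hardness Result

We now show that an exact budget allows the problem to express Densest $k$-Subgraph. The construction uses unit costs and the Paik–Sahni model with factor $1/2$.

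Let $H$ be a simple undirected graph with $\nu$ vertices and edges $\{u_i,v_i\}$ for $1\le i\le m$. Let $2\le k\le\nu$ and $m\ge\binom k2$. We construct a digraph whose nodes are the vertices of $H$, nodes $a_0=r,a_1,\dots,a_m$, and nodes $f_i,g_i$ for $1\le i\le m$. Thus $n=\nu+3m+1$. The arcs are as follows.

| Role | Arcs | Lengths $d_0$ |
|---|---|---|
| Long route $i$ | $(a_{i-1},f_i),\ (f_i,g_i),\ (g_i,a_i)$ | $8,\ 8,\ 0$ |
| Shortcut $i$ | $(a_{i-1},a_i)$ | $4$ |
| Return arcs $i$ | $(u_i,f_i),\ (v_i,g_i)$ | $8,\ 8$ |
| Access arcs | $(a_m,v)$ for $v\in V(H)$ | $0$ |

Set $d_1=d_0/2$ and $d_2=d_0/4$. Give every node cost 1, and let $D=16m-4\binom k2$.

**Lemma 15.**

(a) *If $H$ has a $k$-clique, some upgrade of cost $k$ meets the budget $D$.*

(b) *Suppose that $H$ has a vertex of degree at least $k-1$, and that every $k$ vertices span at most $\rho\binom k2$ edges, where $0<\rho\le1/64$. Then every upgrade that meets the budget costs more than $k/(8\sqrt\rho)$.*

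**Proof.** The *$i$th share* of an arborescence is the total length of its arcs entering $f_i$, $g_i$ and $a_i$. The length of the arborescence is the sum of its shares.

For (a), upgrade the clique. For each clique edge, use the shortcut and the two return arcs, giving a share of 12. For every other edge, use the long route, giving a share of 16. Attach the vertices of $H$ to $a_m$. The result is an arborescence of length $D$.

For (b), take any upgrade $W$ and any arborescence. Vertices of $H$ can be entered only from $a_m$, so the tree path from $r$ to $a_m$ avoids them. For each $i$, this path therefore uses the long route or the shortcut.

Suppose that none of $a_{i-1},f_i,g_i,a_i$ is upgraded. With the long route, the share is 16. With the shortcut, it is at least 12, and at least 16 unless both $u_i$ and $v_i$ are upgraded. Each upgraded node outside $V(H)$ violates our supposition for at most two indices $i$, and every share is nonnegative. Writing $m(W)$ for the number of edges of $H$ with both ends in $W$, we obtain
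$$\mathrm{ARB}(W)\ge16m-4m(W)-32|W|.$$
Meeting the budget thus requires
$$m(W)+8|W|\ge\binom k2\ge\frac{k^2}4. \tag{11}$$

Let $s=k/(8\sqrt\rho)$, so that $s\ge k$, and suppose that $|W|\le s$. Averaging over $k$-subsets shows that any $s'\ge k$ vertices of $H$ span at most $\rho\binom{s'}2$ edges. A smaller set spans at most $\rho\binom k2$ edges. Hence $m(W)\le\rho s^2/2=k^2/128$.

A vertex together with $k-1$ of its neighbors shows that $k-1\le\rho\binom k2$, that is, $k\ge2/\rho$. Therefore
$$8|W|\le\frac k{\sqrt\rho}\le\frac{\sqrt\rho\,k^2}2\le\frac{k^2}{16}.$$
These two bounds contradict (11). □

The *Almost-Exponential Time Hypothesis* (Almost-ETH) asserts that, for every $\gamma>0$, no algorithm decides 3SAT on $q$ variables in time $O(2^{q^{1-\gamma}})$. Manurangsi [Man26, Theorem 1] proves the following from it. For every fixed $\gamma\in(0,1)$, no polynomial time algorithm, given a $\nu$-vertex graph and an integer $k$, distinguishes these two cases:

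- The graph has a $k$-clique.
- Every $k$ vertices span at most $2^{-(\log\nu)^{1-\gamma}}\binom k2$ edges.

**Theorem 16 (Non-Approximability).** *Assume Almost-ETH, and fix $\gamma\in(0,1)$. The Upgrading Arborescence Problem has no polynomial time algorithm with performance*
$$\Big(2^{(\log n)^{1-\gamma}},\ 1+\frac1{6n}\Big).$$
*This holds even if all costs are 1, all lengths are integers at most 8, and each upgraded endpoint halves the length of an arc.*

**Proof.** Take an instance $(H,k)$ of the distinguishing problem, with $\rho=2^{-(\log\nu)^{1-\gamma/2}}$. We may assume that $\nu$ is large, that $k\ge2$, that $m\ge\binom k2$, and that some vertex has degree at least $k-1$. Otherwise the instance is easy to decide.

Construct the digraph above. Since $n\le2\nu^2$, for large $\nu$ we have $\rho\le1/64$ and
$$2^{(\log n)^{1-\gamma}}\le\frac1{8\sqrt\rho}.$$
Moreover, $D\le16m<6n$ and all lengths are integers. So a solution of length at most $(1+\frac1{6n})D$ meets the budget exactly.

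If $H$ has a $k$-clique, Lemma 15(a) shows that the supposed algorithm returns an upgrade that meets the budget and costs at most $2^{(\log n)^{1-\gamma}}k$. In the other case, Lemma 15(b) shows that no such upgrade exists. The algorithm would therefore distinguish the two cases. □

## References

[Edm67] J. Edmonds, *Optimum branchings*, J. Res. Nat. Bur. Standards **71B** (1967), 233–240.

[FKS16] Z. Friggstad, J. Könemann, and M. Shadravan, *A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs*, SWAT 2016; arXiv:1604.08132.

[Fra79] A. Frank, *Kernel systems of directed graphs*, Acta Sci. Math. (Szeged) **41** (1979), 63–76.

[Ful74] D. R. Fulkerson, *Packing rooted directed cuts in a weighted directed graph*, Math. Programming **6** (1974), 1–13.

[HF12] T. Hibi and T. Fujito, *Multi-rooted greedy approximation of directed Steiner trees with applications*, WG 2012.

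[KKT95] D. R. Karger, P. N. Klein, and R. E. Tarjan, *A randomized linear-time algorithm to find minimum spanning trees*, J. ACM **42** (1995), 321–328.

[KM+99] S. O. Krumke, M. V. Marathe, H. Noltemeier, R. Ravi, S. S. Ravi, R. Sundaram, and H.-C. Wirth, *Improving minimum cost spanning trees by upgrading nodes*, J. Algorithms **33** (1999), 92–111.

[KN+99] S. O. Krumke, H. Noltemeier, H.-C. Wirth, M. V. Marathe, R. Ravi, S. S. Ravi, and R. Sundaram, *Improving spanning trees by upgrading nodes*, Theoret. Comput. Sci. **221** (1999), 139–155.

[LV92] J.-H. Lin and J. S. Vitter, *ε-approximations with minimum packing constraint violation*, STOC 1992, 771–782.

[Man26] P. Manurangsi, *Almost-polynomial ratio Almost-ETH-hardness of approximating Densest k-Subgraph*, arXiv:1611.05991, revision of October 2026.

[MR+95] M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III, *Bicriteria network design problems*, ICALP 1995, 487–498.

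[Nut12] Z. Nutov, *Survivable network activation problems*, LATIN 2012.

[Pan11] D. Panigrahi, *Survivable network design problems in wireless networks*, SODA 2011.

[PS95] D. Paik and S. Sahni, *Network upgrading problems*, Networks **26** (1995), 45–58.

[Rag88] P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, J. Comput. System Sci. **37** (1988), 130–143.

[Sch03] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[You00] N. E. Young, *K-medians, facility location, and the Chernoff–Wald bound*, SODA 2000, 86–95.

[You25] N. E. Young, *An improved approximation algorithm for k-Median*, arXiv:2511.12230, 2025.
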